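# Stable Discovery When Evidence and Truth Depend on the History of Inquiry

Claude

*Autonomous unpublished manuscript*

## Two Restrictions

Kelly, Juhl and Glymour have characterized the problems in which a computable scientist can be sure of settling on the truth, although the truth depends on what he does.¹ Their theorem places two restrictions on the possible worlds:

(a) *Evidential spontaneity:* The data do not depend on the scientist's acts.

(b) *Semantic immediacy:* Correctness depends only on his current act.

Given (a) and (b), effective stable discovery is possible exactly when a certain Σ⁰₂ covering condition holds. The authors note the difficulty of worlds that remember, and they leave open the global case, in which truth depends on the whole course of inquiry. Two questions result. How far can (a) and (b) be relaxed before the covering condition stops being the right one? And what takes its place after that?

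Section I sets out the model. Throughout, methods are deterministic and data do not depend on future acts. Truth may depend on anything the scientist ever does.

Section II answers the first question for a family of independence assumptions that we call *forms*, of which (a) and (b) supply one instance. Under three regularity conditions, the covering condition characterizes effective stable discovery over a form if and only if the form has a recursive *tracker*. This is a procedure that can always catch up with a changed plan of action.

Section III answers the second question. It gives a necessary and sufficient condition that assumes neither (a) nor (b), and that reduces to the covering condition when they hold.

## I. Stable Discovery

### I.A. Worlds and Plans

Let H be a set of hypotheses and A a set of accompanying actions. An *act* is a member of C = H × A, which we take to be decidable and to have at least two members. A *history* is a finite sequence of acts. Sequences are indexed from 0, γ|n consists of the first n entries of γ, and juxtaposition denotes concatenation.

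A *world* w has two components. It assigns a datum e_w(u), coded as a natural number, to each nonempty history u. And for each infinite sequence of acts and each n, it determines whether the hypothesis conjectured at stage n is then correct. The second component is unrestricted. These are the evidentially local worlds-in-themselves of [Kelly, Juhl and Glymour 94]. A *problem* is any set K of worlds.

A *method* is a total function σ from finite data sequences to acts. It is *effective* if it is recursive. At stage n in w, it performs cₙ = σ(d₀, ..., dₙ₋₁) and receives dₙ = e_w(c₀, ..., cₙ).

A *plan* is an eventually constant infinite sequence of acts. Plans have canonical finite codes, so they can be listed effectively. Let ε(w, γ) be the data stream that w returns when plan γ is performed. Say that γ *succeeds* in w if, when γ is performed, the conjecture is correct at all but finitely many stages. Let Y_w be the set of plans that succeed in w. The criterion of stable discovery is then:

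> σ *solves* K ⇔
> for each world w in K,
> the sequence of acts performed by σ in w is a plan in Y_w.

For a nonempty history u, let u⁺ be the plan that performs u and then repeats its last act forever.

**Fact I.A.1:** For each assignment e of data to nonempty histories and each set Y of plans, there is a world w with e_w = e and Y_w = Y in which correctness depends only on the history so far.

Declare the conjecture at the end of u correct just in case u⁺ ∈ Y. For each plan γ we have (γ|n)⁺ = γ for all large n, so γ succeeds just in case γ ∈ Y. ∎

So we may specify a world by giving e_w and Y_w. Moreover, for stable discovery, global dependence of truth on acts is no more general than historical dependence.

### I.B. The Covering Condition

Say that K is *covered* if there are a set S of plans and a relation R between data streams and plans such that:

(0) for each w ∈ K and γ ∈ S, if R(ε(w, γ), γ) then γ ∈ Y_w;

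(1) S is recursively enumerable;

(2) for each w ∈ K there is a γ ∈ S such that R(ε(w, γ), γ);

(3) R is Σ⁰₂.

Kelly, Juhl and Glymour state this condition with single acts in place of plans. Under (a) and (b) the two versions agree. In one direction, identify an act with a constant plan. In the other, relate ε to an act c when R(ε, γ) holds for some γ ∈ S with final act c, which is again a Σ⁰₂ relation. Their theorem therefore says that, *given (a) and (b), K is effectively solvable if and only if it is covered.*

Half of this needs no restrictions.

**Fact I.B.1:** Every effectively solvable problem is covered.

Let effective σ solve K. Take S to be the set of all plans, and let R(ε, γ) say that σ(ε|n) = γₙ for all n. Then R(ε(w, γ), γ) holds just in case σ performs γ in w, and (0)–(3) follow. ∎

A *test* is a pair (γ, T), where γ is a plan and T is a decidable set of finite data sequences. World w *passes* the test if no initial segment of ε(w, γ) lies in T. The test is *sound* for K if γ succeeds in each world of K that passes it.

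A Σ⁰₂ relation R can be written as ∃k ∀n (ε|n ∉ T(γ, k)), with the sets T(γ, k) uniformly decidable. By enumerating S × ω, we obtain for each nonempty covered K a recursive list of sound tests such that each world in K passes at least one.

### I.C. Earlier Work

The connection between Σ⁰₂ definitions and convergence is due to [Gold 65] and [Putnam 65]. Kelly, Juhl and Glymour turn a cover into a method by moving a pointer along a list, a device they credit to Osherson and Weinstein. We use it as well. Topological characterizations for passive observers appear in [Kelly 96] and [Baltag, Gierasimczuk and Smets 16]. A class of problems whose data depend on the current act is characterized in [Kelly and Glymour 92], and [Kelly 96] also discusses experimental and relativistic inquiry.

It has been known since [Moore 56] that one experiment can destroy the opportunity for another. The usual remedy is to assume that the world forgives. [Ryabko and Hutter 08] use recoverability assumptions to obtain optimal limiting reward over countable classes of environments, and they examine how tight those assumptions are. [Goldreich, Juba and Sudan 12] combine forgiving goals with tests of progress to construct universal strategies by enumeration.

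The positive half of Theorem II.B.1 below uses the same idea. What is new, to our knowledge, is the exact condition with its converse, together with the characterization in Section III.

## II. How Far the Covering Condition Reaches

### II.A. Forms of Relativism

Restrictions (a) and (b) are claims of independence. The first says that different histories elicit the same information, and the second implies that different plans share the same fate. We now allow arbitrary claims of these two kinds.

A *form* is a pair F = (q, ≼). Here q is a recursive function that assigns to each nonempty history u a finite set q(u) of natural numbers, the *questions* asked by the last act of u. The relation ≼ is a reflexive, transitive relation on plans.

> World w *has form* F ⇔
> there is an assignment x: ω → ω of answers to questions such that each datum e_w(u) codes the list of answers x(j) for j ∈ q(u),² and
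> whenever γ ∈ Y_w and γ ≼ γ′, we have γ′ ∈ Y_w.

A problem has form F if all its worlds do. It may be otherwise arbitrary, and need be neither countable nor definable. Write Q(u) and Q(γ) for the sets of all questions asked in the course of u and of γ.

Here are three examples. In each, questions are numbered in some effective way.

*The spontaneous form.* Stage n asks question n, and γ ≼ γ′ holds when the plans have the same final act. Every world satisfying (a) and (b) has this form.

*The free form.* Each nonempty history asks a question of its own, and ≼ is equality. Every world has this form.

*Machine forms.* Take a decidable set of states, an initial state, and a recursive function giving the next state for each *transition*, that is, each pair of a state and an act. Assume that all states are reachable from the initial one. Stage n asks two questions. One is determined by n alone. The other is ⟨t, k⟩, where t is the transition being used and this is its kth use. Put γ ≼ γ′ when the two plans yield the same sequence of transitions after finite initial segments, possibly of different lengths, are deleted. So the world has a memory, each experiment in each state has its own stream of results, and success depends on where inquiry comes to rest.

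Call a form *regular* if:

(R1) the relation ≼ is decidable;

(R2) Q(γ) is infinite for each plan γ;

(R3) there is no plan γ′ such that γ ≼ γ′ for all plans γ.

Condition (R2) says that the evidence never runs out, and (R3) says that no plan is known in advance to be as good as all the others. The spontaneous form and the free form are regular. So is every machine form with finitely many states, since there each plan's sequence of transitions is eventually periodic, each stage asks a new question, and plans with different final acts are incomparable.

### II.B. Trackers

Say that γ′ *dominates* γ if γ ≼ γ′ and Q(γ) ⊆ Q(γ′). A dominating plan succeeds whenever γ does, and it finds out everything that γ would have found out.

Imagine an assistant who sees no data. At each stage he is told which plan his employer now wishes had been followed from the start, and he must then act. Formally, let Φ be a total function that takes a sequence r₀, ..., rₙ of plans, called *requests*, and returns the act for stage n.

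> Φ is a *tracker* for F ⇔
> for each sequence of requests that is eventually constant, with final value γ,
> the acts of Φ form a plan that dominates γ.

This is a property of the form alone. It mentions no problem and no data.

**Theorem II.B.1:** Let F be a form.

(i) If Φ is a tracker for F, then each covered problem of form F is solved by a method recursive in Φ.

(ii) If F is regular, then there is a covered problem K_F of form F such that each method solving K_F computes a tracker for F.

Together with Fact I.B.1, this answers our first question.

**Corollary II.B.2:** For a regular form F, the following are equivalent.

(1) A problem of form F is effectively solvable if and only if it is covered.

(2) F has a recursive tracker.

The implication from (2) to (1) holds for every form.

We prove (i) now. Let K be covered and nonempty, and let (γ⁰, T⁰), (γ¹, T¹), ... be a list of tests as in Section I.B. The method keeps a pointer, initially at 0. At stage n, with the pointer at i, it sends the request γⁱ to Φ, performs the act that Φ returns, and stores the answers received.

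It then examines each m ≤ n for which all questions in Q(γⁱ|m) have been answered. For such an m it can reconstruct ε(w, γⁱ)|m, the data it would have seen by following γⁱ from the start. If any of these sequences lies in Tⁱ, the pointer moves to i + 1.

Let w ∈ K. The pointer never leaves a test that w passes, so it comes to rest at some i. The requests are then eventually γⁱ, so the method performs a plan γ′ that dominates γⁱ. For each m, the finite set Q(γⁱ|m) is contained in Q(γ′), so ε(w, γⁱ)|m is examined at all sufficiently late stages. Since the pointer stays put, w passes test i. By soundness γⁱ ∈ Y_w, and hence γ′ ∈ Y_w. ∎

### II.C. A Diagonal Argument

To prove (ii), we must extract a tracker from a method that is obliged only to succeed. Such a method might ignore a request, or might skip some of the requested questions. We prevent both evasions by offering it a *rival* plan, which is changed whenever the method appears to have matched it.

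Let z be an infinite sequence of pairs of plans. Call the first components *requests* and the second components *rivals*. Let b: ω → {0, 1}. Say that (z, b) *endorses* γ if either

(E1) the requests in z are eventually γ, and b(j) = 0 for all j ∈ Q(γ); or

(E2) the rivals in z are eventually γ.

Let w(z, b) be the world of form F whose answer to question j is ⟨z|j, b(j)⟩, and in which γ′ succeeds just in case γ ≼ γ′ for some endorsed γ. Let K_F consist of those worlds w(z, b) for which some plan is endorsed.

*K_F is covered.* Let S be the set of all plans. Let R(ε, γ) say that there is a k for which one of the following holds:

- for every answer ⟨s, i⟩ occurring in ε, we have i = 0, and all requests in s from position k on are γ;
- for every answer ⟨s, i⟩ occurring in ε, all rivals in s from position k on are γ.

This relation is Σ⁰₂. By (R2), arbitrarily long initial segments of z occur in ε(w(z, b), γ). So R holds of that stream and γ just in case γ is endorsed. Conditions (0) and (2) follow.

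*A solution computes a tracker.* Let σ solve K_F. The procedure Φ maintains a finite sequence s of pairs of plans, initially empty, and a sequence of simulated data. On receiving request rₙ at stage n, it does the following.

1. It performs cₙ = σ(d₀, ..., dₙ₋₁), where the dᵢ are the data simulated so far. Let u = (c₀, ..., cₙ).
2. It finds the first plan δₙ for which δₙ ≼ u⁺ fails. By (R3) there is one, and by (R1) the search is effective.
3. It appends one or more copies of (rₙ, δₙ) to s, enough to make the length of s at least as great as each member of q(u).
4. It lets dₙ code the answers ⟨s|j, 0⟩ for j ∈ q(u).

This procedure is recursive in σ. Let z be the infinite sequence that s approaches. Entries of s are never revised, so every simulated answer is the answer given by w(z, 0), where 0 is the zero function. Hence Φ performs exactly the acts that σ performs in w(z, 0).

Suppose that the requests are eventually γ. Then γ is endorsed by (E1), so w(z, 0) ∈ K_F. Thus σ performs some plan γ′ that succeeds in w(z, 0). From some stage on, the plan u⁺ in step 2 is γ′. So the rivals settle on a plan δ for which δ ≼ γ′ fails. The endorsed plans are just γ and δ. Since γ′ succeeds, it follows that γ ≼ γ′.

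Now suppose for reductio that some question j lies in Q(γ) but not in Q(γ′). Let b take the value 1 at j and 0 elsewhere. Then (z, b) endorses δ and nothing else. So w(z, b) ∈ K_F, and γ′ does not succeed there. But the answers in w(z, b) and w(z, 0) differ only at j, which γ′ never asks. By induction on stages, σ performs γ′ in w(z, b) too. This contradicts the assumption that σ solves K_F. Hence γ′ dominates γ, and Φ is a tracker. ∎

Neither (R2) nor (R3) can simply be omitted from the corollary.³

### II.D. Some Applications

The spontaneous form has an obvious recursive tracker: perform the final act of the current request. So Theorem II.B.1 and Fact I.B.1 contain the theorem of Kelly, Juhl and Glymour. They also extend it to any global semantics in which a plan's success depends only on its final act.

Worlds with memory require more care.

**Fact II.D.1:** If the initial state of a machine is reachable from every state, then its form has a recursive tracker. Otherwise its form has no tracker.

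Suppose that the initial state is always reachable. On the first request, and whenever the request changes, search for a path to the initial state, follow it, and then perform the requested plan from its beginning. If γ is the final request, the resulting plan uses each transition at least as often as γ does, and it has the same tail of transitions. So it dominates γ.

Now suppose that the initial state cannot be reached from some state, and that Φ is a tracker. Keep requesting a plan that visits that state. Then Φ must eventually use a transition that enters it, after which Φ never again uses a transition out of the initial state.

If the initial state lies on a cycle, switch permanently to requesting a plan that goes around the cycle more times than the number of stages that have elapsed. If it lies on no cycle, then Φ has used just one transition out of it, so switch to a plan that begins with a different act. In either case the final request asks a question that Φ never asks, which is a contradiction. ∎

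Thus the covering condition remains exact for every strongly connected machine, even one with infinitely many states. Among finite machines, these are the only ones for which it is exact.

The condition can also fail in worlds that remember nothing. Let act c at stage n ask the question ⟨n, c⟩, and let ≼ be as in the spontaneous form. This form is regular. It has no tracker, since the questions passed over at stage 0 cannot be asked later.

### II.E. Ideal Methods

When computability is waived, trackers have a combinatorial description. A *corridor* is a nonempty set D of histories such that

> for each u ∈ D and each plan γ,
> some plan that dominates γ extends u and has all its initial segments in D.

**Theorem II.E.1:** A regular form has a corridor if and only if each covered problem of that form is solved by some method, effective or not.

By Theorem II.B.1, it suffices to show that a corridor exists just in case a tracker does.

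(⇒) A corridor D contains the empty history. On the first request, and whenever the request changes, adopt a dominating plan that extends the current history and has all its initial segments in D. The current history always lies in D, so this is always possible.

(⇐) Let D consist of the histories that a tracker performs on finite sequences of requests, including the empty sequence. Given u ∈ D and a plan γ, continue the requests that produced u by requesting γ forever. The plan that the tracker performs is as required. ∎

The gap between ideal and effective methods can be very wide, even when (a) is retained.

**Fact II.E.2:** There is a regular form with spontaneous evidence and two hypotheses in which every covered problem is solvable, but some covered problem has no hyperarithmetical solution.

By a theorem of Kleene, there is a recursive tree U of finite sequences of natural numbers that has an infinite branch but no hyperarithmetical one.⁴ Let H have two members, let A = ω, and let stage n ask question n.

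The *word* of a history or plan lists the A-components of its first act and of each act that differs from its predecessor. Call a plan *live* if its word is in U. Put γ ≼ γ′ if γ is not live, or if both are live and have the same final hypothesis. For each hypothesis there is a live constant plan, so the form is regular.

A branch f of U yields a tracker. Always conjecture the final hypothesis of the current request, and accompany it by the action f(k), where k is the number of times the conjecture has changed so far.

Conversely, let Φ be a tracker. Fix two live constant plans with different hypotheses. Request them alternately, switching each time Φ conjectures the hypothesis of the one being requested. Each wait ends, so the word of Φ's history grows without bound. That word always lies in U, because the current request might be the last. So Φ computes a branch of U. Both claims now follow from Theorem II.B.1. ∎

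## III. Discovery When Acts Cannot Be Undone

Without a tracker, a failed test may leave the scientist unable to carry out the test that would have worked. A general condition must therefore say what remains available after such failures.

### III.A. Repairs and Setbacks

Fix a form F. Say that history v *restores* history u if Q(ut) ⊆ Q(vt) for every history t, and uβ ≼ vβ for every plan β. This relation is reflexive and transitive. Also, if v restores u, then vt restores ut.

A *repair rule* specifies decidably, for each history u, which extensions of u are *repairable relative to u*. We require that:

- u is repairable relative to u;
- if v is repairable relative to u, so is each history between u and v;
- a recursive function supplies, for each such v, a history ρ(u, v) such that vρ(u, v) restores u.

Every form has the *minimal* rule, under which only u itself is repairable relative to u. In the spontaneous form, every extension is repairable with ρ empty. In a finite machine, we may call v repairable relative to u when the state reached by u can be reached from the state reached by v. Then ρ(u, v) is a path back.

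A *record* is a pair p = (u, d) consisting of a history and a data sequence of the same length. A world *fits* p if it returns d when u is performed. A *trial at p* is a test (γ, T) in which γ extends u and each member of T is longer than d. A *system of trials* assigns to each record p, uniformly and recursively, an infinite list of trials at p. Repetitions are allowed.

Suppose that w fits p but does not pass a listed trial (γ, T) at p. Then the trial *fails at* the record (γ|n, ε(w, γ)|n), where n is least such that ε(w, γ)|n ∈ T. If γ|n is not repairable relative to u, call this record a *setback from p in w*. A *chain in w* is a sequence of records that starts with the empty record and in which each later record is a setback in w from its predecessor.

### III.B. The General Characterization

**Theorem III.B.1:** Let K be a problem of any form F, and fix any repair rule for F. Then K is effectively solvable ⇔ there is a system of trials such that, for each w ∈ K:

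(0\*) if w fits a record and passes a trial listed there, then the plan of that trial succeeds in w;

(1\*) every chain in w is finite;

(2\*) if a chain in w cannot be prolonged, then w passes a trial listed at its last record.

Every problem has the free form, and every form has the minimal rule. So the theorem applies to all problems in the model of Section I, including those with historical evidence and global semantics.

(⇐) The method keeps a *base* record, initially empty, and a pointer into the list of trials at the base, initially at 0. Let w ∈ K. We maintain the following invariant at the start of each trial: the base p = (u, d) ends a chain in w, so that w fits p, and the actual history v restores u.

To run a trial (uβ, T), the method starts performing β. After a nonempty initial segment t of β, the actual history vt restores ut. So the method knows the answers to Q(ut). It reconstructs the data d′ that ut would have produced, and checks whether d′ ∈ T. If so, the trial has failed at (ut, d′), and there are two cases.

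- If ut is repairable relative to u, the method performs ρ(u, ut) and advances the pointer. The new actual history vtρ(u, ut) restores utρ(u, ut), which restores u.
- Otherwise, the method makes (ut, d′) its base and resets the pointer to 0. The new base is a setback from the old one, and vt restores ut.

Both cases preserve the invariant. Each trial performs at least one act, so these instructions define an effective method.

By (1\*), there is a last base p. By (2\*), some trial at p is either passed by w or yields a setback in w. The pointer cannot advance beyond such a trial. Hence the method eventually begins a trial (uβ, T) that never fails, starting from an actual history v that restores u. By (0\*), uβ ∈ Y_w. The method performs vβ, and uβ ≼ vβ, so it succeeds.

(⇒) Let effective σ solve K. Say that a record (u, d) *agrees with σ* if uₙ = σ(d|n) for each n < |u|, where |u| is the length of u. At a record that does not agree with σ, list only trials that fail in every world.

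At a record p = (u, d) that agrees with σ, call a plan γ extending u *eligible* if

- the first act of γ after u is σ(d), and
- for each n > |u| with γₙ ≠ γₙ₋₁, the history γ|n is repairable relative to u.

Eligibility is decidable, and u followed by the constant act σ(d) is eligible. List all eligible plans γ, each with the set

> T = {d′ : d′ has some length n > |u|, and σ(d′) ≠ γₙ}.

Suppose that w ∈ K fits p. Then the run of σ in w begins with p, and each of these trials follows that run up to the first disagreement. So w passes the trial just in case σ performs γ in w. This gives (0\*). It also shows that a trial fails only at a record on the run of σ in w. By induction, each chain in w consists of such records.

Suppose that a trial at p yields a setback of length n. Then γ|n is not repairable relative to u, so γₙ = γₙ₋₁ by eligibility. Now σ performs γₙ₋₁ at stage n − 1, and does not perform γₙ at stage n. So σ changes its act at stage n. Lengths strictly increase along a chain, and σ changes its act only finitely often in w. This gives (1\*).

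Finally, let p = (u, d) end a chain in w, and let β be the whole plan that σ performs in w. If β|n is repairable relative to u for every n ≥ |u|, then β is eligible and w passes its trial.

Otherwise, let m > |u| be least such that β|m is not repairable relative to u, and put γ = (β|m)⁺. This plan is eligible, because it changes its act only at stages below m. Either w passes its trial, or the trial fails at some length n ≥ m. In the latter case γ|n extends β|m, so it is not repairable, and the chain can be prolonged. This gives (2\*). ∎

When every extension is repairable, there are no setbacks. Then (1\*) is vacuous and only the trials at the empty record matter, so the theorem returns the covering condition. This is what happens under (a) and (b).

For a finite machine with the repair rule described above, each setback moves to a later strongly connected component. So (1\*) holds automatically, and we have:

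**Corollary III.B.2:** For a machine form with finitely many states and that repair rule, K is effectively solvable if and only if some system of trials satisfies (0\*) and (2\*) in each world of K.

This includes the finite machines with irreversible transitions, for which the original covering condition fails.

### III.C. Why the Extra Clause Is Needed

In general (1\*) cannot be dropped, even if each world passes a sound trial at every record that it fits.

Let there be two acts, 0 and 1. For an infinite binary sequence ξ and j ∈ {0, 1}, define a world w[ξ, j] as follows. The datum at stage n is 0 if the current act is ξₙ, and is j + 1 otherwise. The conjecture is correct just when the current act is j. For any set X of infinite binary sequences, let

> K_X = {w[ξ, j] : ξ ∉ X and j ∈ {0, 1}}.

**Fact III.C.1:**

(i) There is a system of trials satisfying (0\*) such that each world w[ξ, j] passes a trial at each record it fits.

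(ii) Each solution of K_X computes a member of X, and each member of X computes a solution of K_X.

For (i), list at each record the following four trials, one for each choice of acts c and j. Perform c once, then perform j forever, and fail unless the datum returned for c is j + 1. Only worlds with index j can pass, so (0\*) holds. At a record of length n, the world w[ξ, j] passes the trial with c ≠ ξₙ and final act j.

For (ii), let σ solve K_X, and let ξ be the sequence of acts that σ performs when all the data are 0. Then σ performs ξ in both w[ξ, 0] and w[ξ, 1], and it fails in at least one of them. So ξ ∈ X.

Conversely, given a member of X, perform it until some datum j + 1 appears, and then perform j forever. In each world w[ξ, j] of K_X such a datum does appear, because ξ differs from the given sequence. ∎

Taking X empty gives an unsolvable problem that satisfies (0\*) and (2\*). Its scientist always has a winning experiment available, yet for each method there is a world in which that method always chooses the other one.

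The example also marks a limit on what a general characterization can accomplish. Under the minimal repair rule, a system of trials comes close to being a description of a method. But K_X is always covered, and it is effectively solvable just in case the arbitrary set X has a recursive member. Any condition valid for all problems must therefore express the existence of such a member. Theorem III.B.1 becomes more informative as more can be repaired, and Corollary II.B.2 says exactly which regular forms require nothing beyond the original cover. We have not treated unstable discovery, or evidence that depends on future acts.

## Notes

¹ [Kelly, Juhl and Glymour 94], Theorem III.F.1. Their Theorem I.F.2 is the case in which truth does not depend on acts.

² Answers are listed in increasing order of questions. Lists of each positive length are coded by an effective bijection with ω, a one-entry list by its entry, and the empty list by 0. The scientist knows q(u), so he can decode the datum.

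³ If no questions are ever asked and ≼ is equality, then a test passed in one world is passed in all, so each covered problem is solved by a fixed plan. If all plans are ≼-equivalent and each history asks its own question, then each covered problem is solved by any fixed plan. Neither form has a tracker. The first violates only (R2), and the second only (R3).

⁴ See [Rogers 87], chapter 16.

## References

[Baltag, Gierasimczuk and Smets 16] A. Baltag, N. Gierasimczuk and S. Smets, "On the Solvability of Inductive Problems: A Study in Epistemic Topology", *Proceedings of TARK 2015*, arXiv:1606.07518.

[Gold 65] E. M. Gold, "Limiting Recursion", *Journal of Symbolic Logic* 30.

[Goldreich, Juba and Sudan 12] O. Goldreich, B. Juba and M. Sudan, "A Theory of Goal-Oriented Communication", *Journal of the ACM* 59.

[Kelly 96] K. Kelly, *The Logic of Reliable Inquiry*, Oxford University Press.

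[Kelly and Glymour 92] K. Kelly and C. Glymour, "Inductive Inference from Theory Laden Data", *Journal of Philosophical Logic* 21.

[Kelly, Juhl and Glymour 94] K. Kelly, C. Juhl and C. Glymour, "Reliability, Realism, and Relativism", in P. Clark and B. Hale, eds., *Reading Putnam*, Blackwell.

[Moore 56] E. F. Moore, "Gedanken-Experiments on Sequential Machines", in *Automata Studies*, Princeton University Press.

[Putnam 65] H. Putnam, "Trial and Error Predicates and the Solution to a Problem of Mostowski", *Journal of Symbolic Logic* 30.

[Rogers 87] H. Rogers, *Theory of Recursive Functions and Effective Computability*, MIT Press.

[Ryabko and Hutter 08] D. Ryabko and M. Hutter, "On the Possibility of Learning in Reactive Environments with Arbitrary Dependence", arXiv:0810.5636.
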